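# How Long Can a Convolutional Generator Resist Noise? Optimal Filters for Denoising by Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

An un-trained convolutional generator denoises because gradient descent fits a smooth signal before it fits the noise. Heckel and Soltanolkotabi showed that, for a wide two-layer generator, this delay is governed by the fixed filter of the network. We ask which filter makes it longest. For signals with $n$ pixels and $p$ low frequencies, we minimize over all filters the largest error between an iteration $\tau$ and the iteration $(n/p)^\gamma\tau$. The usual interpolation filters miss the optimal rate $p/n$, even for $\gamma=0$. A filter with almost all of its energy in one tap attains this rate with constant one. In every dimension, the rate can be sustained if and only if $\gamma<1/2$, and beyond this threshold we determine the optimal error up to logarithms. For one-dimensional signals with $1\ll p\le n^{1/3}$ or $n^{2/3}\le p\ll n$, we find the optimal constant exactly: it is a staircase in $\gamma$ with values $1,\frac32,2,\frac52,\dots$. The proofs treat the spectrum of the Jacobian as the law of a random walk on the frequencies.

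## 1 Introduction

A convolutional network can remove noise from an image without training data. One fits the network to the noisy image and stops early [UVL18, HH19]. The stopping time matters, because the error rises again once the network begins to reproduce the noise. A good architecture should reach a small error and then keep it for a long time.

Heckel and Soltanolkotabi [HS20a] explained the effect for the generator $G(C)=\mathrm{ReLU}(UC)v$, where $U$ convolves with a fixed filter $u$. With many channels, each frequency is fitted at a speed given by a nonlinear transform of $u$, the *dual kernel*. They obtain a squared error of order $p/n$, under the proviso that the dual kernel drops sharply after the $p$ frequencies of the signal. They suggest wide triangular and Gaussian filters for this purpose.

The filter can be chosen freely, which raises a design question:

*Which filter keeps the error small for longest, and how long is that?*

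Without the ReLU, an ideal low-pass filter would keep the optimal error forever. The ReLU mixes frequencies, and this changes the answer. We show:

*No filter prevents the ReLU from leaking out of the signal band. The best filters spread the leak thinly, and sustain the optimal rate while the iteration count grows by a factor of about $\sqrt{n/p}$.*

### 1.1 Contributions and overview of results

Let $R$ be the largest squared error during iterations $\tau,\dots,W\tau$, divided by the error of projecting onto the signal band. Put $W=(n/p)^\gamma$. For one-dimensional signals our results read as follows.

- Triangular, Gaussian and ideal low-pass filters, at their best width, give $R\asymp\sqrt{W\log(n/p)}$. In particular they do not attain the rate $p/n$ at any stopping time.
- A low-pass filter with a suitable skip connection gives $R\to1$ for $\gamma<1/4$, and bounded $R$ for $\gamma<1/2$.
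- For $1/2\le\gamma<2$ no filter keeps $R$ bounded. The optimum is $(W^2p/n)^{1/3}$ up to logarithmic factors.
- For $\gamma<1/2$ and $p\to\infty$, away from the jumps, the optimum over all filters converges to
$$
1+\frac12\Big\lfloor\frac{2\gamma}{1-2\gamma}\Big\rfloor\quad\text{if }p\le n^{1/3},
\qquad
1+\frac12\Big\lfloor\frac{\gamma}{1-2\gamma}\Big\rfloor\quad\text{if }p\ge n^{2/3}.
$$
The filters attaining these values boost the odd frequencies of the band and let the ReLU create the even ones.

We prove versions of the first three statements in every dimension. The lower bounds on the optimum assume nothing about the filter.

## 2 Convolutional generators and stopping windows

### 2.1 The two-layer generator

Signals are indexed by $\mathbb Z_N^D$ and have $n=N^D$ pixels. The case $D=1$ is that of [HS20a], and $D=2$ corresponds to images. Let $U$ be circular convolution with a real filter $u$, normalized to $\|u\|_2=1$. For an even number $k$ of channels, let
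$$
G(C)=\mathrm{ReLU}(UC)v,\qquad C\in\mathbb R^{n\times k},\qquad v=(1,\dots,1,-1,\dots,-1)/\sqrt k. \tag{1}
$$
We run gradient descent on $\frac12\|G(C)-y\|_2^2$ with step size $\eta\le\|U\|^{-2}$, from $C_0$ with i.i.d. $\mathcal N(0,\omega^2)$ entries.

Let $\rho$ be the autocorrelation of $u$, and let $g(x)=\frac x2(1-\arccos(x)/\pi)$. The expected Gram matrix of the Jacobian is the convolution $\Sigma_{ss'}=g(\rho(s-s'))$. Its eigenvalues $\sigma_j^2$, indexed by frequencies, are the squares of the dual kernel. Put
$$
\hat x_t=\big(I-(I-\eta\Sigma)^t\big)y. \tag{2}
$$
As in [HS20a], we study the over-parameterized regime in which (2) describes the generator.

**Proposition 1.** *Let $0<\varepsilon<1$, $\tau\ge1$ and $Y=\|y\|_2+1$. Suppose $\omega\le\varepsilon^{3/2}/(4\sqrt n)$ and $k\ge(10n\tau^2Y^2/(\omega\varepsilon))^2$. With probability at least $1-\varepsilon$, we have $\|G(C_t)-\hat x_t\|_2\le\varepsilon$ for all $t\le\tau$. Moreover, for Gaussian $y$, $G(C_t)\to\hat x_t$ in mean square as $\omega\to0$ and $k\omega^2\to\infty$.*

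### 2.2 The error over a window of stopping times

Represent frequencies in $(-N/2,N/2]^D$, write $|j|$ for the maximum norm, and let $B_r=\{j:|j|\le r\}$. The signal band is $B=B_b$ for an integer $b\ge1$. Put
$$
p=|B|=(2b+1)^D,\qquad \Lambda=n/p .
$$
We observe $y=x+z$, where $x$ has spectrum in $B$, $\|x\|_2\le1$, and $z\sim\mathcal N(0,\frac{\varsigma^2}nI)$. Projection onto the band has mean squared error $p\varsigma^2/n$. For an integer $W\ge1$, define
$$
R_u(W)=\inf_{\eta,\tau}\ \max_{\tau\le t\le W\tau}\ \sup_x\ \frac{\mathbb E\|\hat x_t-x\|_2^2}{p\varsigma^2/n},
\qquad R^*(W)=\inf_uR_u(W). \tag{3}
$$
We measure the window by the ratio of its endpoints, since its length can be inflated by lowering the step size.

Throughout, $D$, $\varsigma>0$ and $\gamma\ge0$ are fixed, $\Lambda\to\infty$, and $W=\lceil\Lambda^\gamma\rceil$. In bounds, $c$ and $C$ denote positive constants that depend only on the fixed parameters.

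## 3 Warmup: The dual kernel as a random walk

The power spectrum $\mu(j)=|\hat u(j)|^2/n$ is a symmetric probability measure on the frequencies. Every such measure comes from a real filter. Expand
$$
2g(x)=\frac x2+\frac{x\arcsin x}{\pi}=\sum_{t\ge1}g_tx^t,
\qquad g_1=\frac12,\quad g_{2l+2}=\frac{4^{-l}}{\pi(2l+1)}\binom{2l}{l},
$$
with all other coefficients zero. The $g_t$ sum to one, so they are the law of a random integer $T$. Stirling's bounds give
$$
g_t\le t^{-3/2},\qquad g_t\ge ct^{-3/2}\ \text{ for even }t,\qquad \mathbb E\min(1,xT)\le C\sqrt x\ \text{ for }x>0. \tag{4}
$$
Let $X_t$ be a random walk from $0$ with step law $\mu$, independent of $T$. Since $\rho^t$ is the Fourier transform of $\mu^{*t}$,
$$
\sigma_j^2=\frac n2\,\nu(j),\qquad \nu:=\sum_tg_t\mu^{*t}=\text{law of }X_T. \tag{5}
$$
Thus the filter sets the steps of a walk, and the ReLU runs that walk for a heavy-tailed time, which is either one or even.

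The slowest signal frequency has weight $\beta=\min_B\nu$. Put $a=\beta p\le1$. For $\beta>0$ and $V\ge1$, define
$$
F_u(V)=\frac1p\sum_j\min\big(1,V\nu(j)/\beta\big)^2\ \ge1. \tag{6}
$$
This counts, in units of $p$, the frequencies fitted within $V$ times the time scale of the signal.

**Lemma 1.** *(a) If $\beta>0$, then $R_u(W)\le F_u(2W\log\Lambda)+o(1)$.*

*(b) If $R_u(W)\le\Lambda^{1-\delta}$ for a fixed $\delta>0$, then $\beta>0$, and*
$$
R_u(W)\ge\tfrac13F_u\big(\tfrac\delta5W\log\Lambda\big),\qquad R_u(W)\ge(1-o(1))F_u(W).
$$

We use two elementary bounds. Write $\pi_S$ for the uniform law on a set $S$, and $\pi$ for the uniform law on all frequencies. Suppose $\nu\le\nu_0+\epsilon\pi$ pointwise, with $\nu_0\ge0$. Since $\min(1,x+y)^2\le2x+2y^2$, every set $A$ gives
$$
F_u(V)\le\frac{|A|}p+\frac{2V\nu_0(A^c)}a+\frac{2V^2\epsilon^2}{\Lambda a^2}. \tag{7}
$$
Conversely, let $A_V=\{j:V\nu(j)\ge\beta\}\supset B$ and $M=F_u(V)$. By the definition of $M$ and Cauchy–Schwarz,
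$$
|A_V|\le Mp,\qquad \nu(E\setminus A_V)\le\frac\beta V\sqrt{Mp|E|}\quad\text{for every set }E. \tag{8}
$$

For a low-pass filter, long walks pile up just outside the band. We can scatter them by allowing steps to a uniformly random frequency:
$$
\mu=w\pi_B+(1-w)\pi,\qquad U=\sqrt{1-w}\,I+\big(\sqrt{1-w+w\Lambda}-\sqrt{1-w}\big)P. \tag{9}
$$
Here $P$ projects onto the band. This is a low-pass filter with a skip connection, and its central tap holds at least a fraction $1-w$ of its energy. The skip connection passes the white initialization to the ReLU, where it acts as a dither.

One uniform step makes the endpoint of the walk uniform. Hence
$$
\nu=\sum_tg_tw^t\pi_B^{*t}+(1-\mathbb Ew^T)\pi,\qquad a\ge w/2.
$$
For an integer $q\ge1$, inequality (7) with $A=B_{qb}$ yields
$$
F_u(V)\le q^D+4Vw^q+\frac{8V^2}{\Lambda w^2}. \tag{10}
$$
With $q=1$ and $w=\Lambda^{-1/4}$, Lemma 1 gives $R_u(W)\to1$ for every $\gamma<1/4$.

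## 4 Optimal filters for convolutional generators

Our first theorem holds in every dimension and for every bandwidth.

**Theorem 1 (The longest window).** *For all sufficiently large $\Lambda$:*

*(a) If $\gamma<1/4$, then $R^*(W)=1+o(1)$.*

*(b) If $\gamma<1/2$, then, with $c_D>0$ depending only on $D$,*
$$
c_D(1-2\gamma)^{-D}\le R^*(W)\le(1-2\gamma)^{-D}+o(1).
$$

*(c) If $1/2\le\gamma<1+1/D$, then*
$$
c\Big(\frac{W^2\log^2\Lambda}{\Lambda}\Big)^{\frac D{D+2}}\le R^*(W)\le C\Big(\frac{W^2\log^4\Lambda}{\Lambda}\Big)^{\frac D{D+2}}+C\log^D\Lambda .
$$
*All upper bounds are attained by filters of the form (9).*

So $R^*(W)$ is bounded exactly when $\gamma<1/2$. As $\gamma$ approaches $1+1/D$, the exponent of $\Lambda$ in (c) approaches one, which corresponds to no denoising. In one dimension we can identify the constant in (b).

**Theorem 2 (The exact constant).** *Let $D=1$, $\gamma<1/2$ and $p\to\infty$. Put $\xi=\frac12-\gamma$ if $p\le n^{1/3}$, and $\xi=1-2\gamma$ if $p\ge n^{2/3}$. Unless $\gamma/\xi$ is a positive integer,*
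$$
R^*(W)\longrightarrow1+\tfrac12\lfloor\gamma/\xi\rfloor .
$$

The jumps are at $\gamma=\frac14,\frac13,\frac38,\dots$ for narrow bands, and at $\gamma=\frac13,\frac25,\frac37,\dots$ for wide bands.

Two changes to (9) produce these values. First, we replace $\pi_B$ by steps of odd size. Every walk with more than one step has even length, so these steps leak only to even frequencies. This gives the factor $\frac12$. Second, for wide bands we use a nearly periodic dither, whose own frequencies are too few to matter.

We now compare with the filters in common use. Call $u$ an *$L$-regular low-pass filter with cutoff $b_0$*, for an integer $1\le b_0<N/2$, if
$$
\mu\le\frac L{|B_{b_0}|}\ \text{ everywhere},\qquad \mu\ge\frac1{L|B_{b_0}|}\ \text{ on }B_{b_0},\qquad \sum_j|j|^2\mu(j)\le Lb_0^2 .
$$
Ideal low-pass filters are regular. So are triangular and periodized Gaussian filters of any integer width $1\le\ell\le N/3$, with $b_0=\lfloor N/(3\ell)\rfloor$ and $L$ depending only on $D$. Indeed, in each coordinate their power spectra are of order $1/b_0$ for $|j|\le b_0$, and at most $Cb_0^3|j|^{-4}$ beyond.

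**Theorem 3 (Interpolation filters).** *Fix $L$ and $\gamma<1+1/D$. Every $L$-regular low-pass filter satisfies*
$$
R_u(W)\ge c\,(W\log\Lambda)^{\frac D{D+1}}.
$$
*If $b\le b_0\le2b$, the matching upper bound holds.*

For $D=1$ and $W=1$, the best error of these filters is therefore of order $\varsigma^2\frac pn\sqrt{\log(n/p)}$. The rate $\varsigma^2p/n$ of [HS20a] is attainable, but not with the triangular and Gaussian filters proposed there.

The lower bounds rest on a dichotomy. If the band is reached mainly by long walks, these can be concatenated at little cost, so sums of band frequencies are fitted early. If it is reached mainly by short walks, a long walk has many chances to contain one of them, and this carries mass out of the set of fitted frequencies.

### 4.1 Scope of the results

The lower bounds concern one hidden layer in the limit (2). They make no claim about narrow or deep networks. Theorem 1(c) leaves a logarithmic gap. For $n^{1/3}<p<n^{2/3}$, our proofs place the optimal constant between the two staircases but do not determine it.

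## 5 Related literature

Un-trained generators were introduced in [UVL18] and simplified in [HH19]. The closest theoretical works take the filter as given. The paper [HS20a] derives the dual kernel, and [HS20b] uses its decay for compressive sensing. Jahn and Jin [JJ24] prove order-optimal rates for the discrepancy principle, assuming polynomial decay. We are not aware of earlier bounds that optimize over the filter.

Empirical work has sought to detect the onset of overfitting [W+21, H+26] or to postpone it [S+22, L+23]. Liu et al. [L+23] report that stronger stop-band attenuation prolongs denoising in deep networks. In the wide two-layer model, Theorem 3 shows that even perfect attenuation improves on the triangular filter by at most a constant factor.

Several ingredients are known. Power series of such kernels appear in [DFS16, M+23], and their reading as probability generating functions in [LT22]. Tancik et al. [T+20] observe that the tangent kernel spreads the frequencies of a Fourier embedding. Polynomial spectral decay on the sphere [BM19] is the analogue of the decay behind Theorem 3. Linearization by added noise is classical [VM66], and a similar effect occurs for high-dimensional kernel matrices [EK10]. Our periodic dither resembles ordered dithering [B73]. Proposition 1 uses the standard argument of [D+19].

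## References

[B73] B. Bayer. An optimum method for two-level rendition of continuous-tone pictures. IEEE ICC, 1973.

[BM19] A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.

[D+19] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

[DFS16] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.

[EK10] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.

[H+26] C. Huang, C.-H. Huang, I. Alkhouri, R. Wang. A principled self-referenced early stopping approach for deep image prior. arXiv:2605.25299.

[HH19] R. Heckel, P. Hand. Deep decoder. ICLR, 2019.

[HS20a] R. Heckel, M. Soltanolkotabi. Denoising and regularization via exploiting the structural bias of convolutional generators. arXiv:1910.14634.

[HS20b] R. Heckel, M. Soltanolkotabi. Compressive sensing with un-trained neural networks. arXiv:2005.03991.

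[JJ24] T. Jahn, B. Jin. Early stopping of untrained convolutional neural networks. arXiv:2402.04610.

[L+23] Y. Liu, J. Li, Y. Pang, D. Nie, P.-T. Yap. The devil is in the upsampling. arXiv:2304.11409.

[LT22] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.

[M+23] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.

[P74] J. M. Pollard. A generalisation of the theorem of Cauchy and Davenport. J. London Math. Soc., 1974.

[S+22] Z. Shi, P. Mettes, S. Maji, C. Snoek. On measuring and controlling the spectral bias of the deep image prior. IJCV, 2022.

[T+20] M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. arXiv:2006.10739.

[UVL18] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. CVPR, 2018.

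[VM66] J. Van Vleck, D. Middleton. The spectrum of clipped noise. Proc. IEEE, 1966.

[W+21] H. Wang et al. Early stopping for deep image prior. arXiv:2112.06074.

## A Proofs of the main results

The lower bounds follow from two properties of arbitrary dual kernels, proved in Appendix B.

**Proposition 2 (Leakage).** *There is $c>0$, depending only on $D$, such that for every filter, every $1\le M\le c\Lambda$ and every set $A$ with $|A|\le Mp$,*
$$
\nu(A^c)\ge c\,a\,M^{-1/D}.
$$

**Proposition 3 (Sums are fitted).** *Let $0<\gamma<1/2$ and $\xi=1-2\gamma$. If $p\le W^2$, one may take $\xi=\frac12-\gamma$ instead. Suppose $F_u(W)$ stays bounded as $\Lambda\to\infty$. Then all but $o(p)$ frequencies of $B$ can be colored $0$ or $1$ with the following property.*

*Fix $\delta>0$ and a positive integer $r<1+\gamma/\xi$. For large $\Lambda$, the set $A_W$ contains every frequency with at least $\delta p^{r-1}$ representations $j_1+\dots+j_r$ by colored frequencies whose colors have an even sum.*

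All claimed lower bounds are at most $\Lambda^{1-\delta}$ for some $\delta>0$. We may therefore restrict attention to filters to which Lemma 1(b) applies. When the claimed bound is a constant, we may also assume that $F_u(W)$ is bounded.

### A.1 Proof of Theorem 1

Part (a) follows from Section 3 and $F_u\ge1$.

**Upper bound in (b).** Let $q=\lfloor1/(1-2\gamma)\rfloor$, so that $q(\frac12-\gamma)>\gamma$. Use (10) with $V=2W\log\Lambda$ and $w=\Lambda^{\gamma-1/2+\zeta}$. For small $\zeta>0$, its last two terms tend to zero.

**Lower bound in (b).** Let $\xi=1-2\gamma$ and $r=\lfloor\gamma/(2\xi)\rfloor$. If $r<2$, then $1/\xi<9$ and $F_u\ge1$ suffices. Otherwise apply Proposition 3.

Each $j\in B_{rb/2}$ has at least $cp^{r-1}$ representations as a sum of $r$ elements of $B$. Only $o(p^{r-1})$ of them use an uncolored element. Assign to $j$ the more frequent parity of the color sum, and let $Q$ be the larger of the two resulting classes. Then $|Q|\ge\frac12|B_{rb/2}|\ge c_Dr^Dp$.

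The function $1_Q*1_Q$ has sum $|Q|^2$, is at most $|Q|$, and is supported on at most $C_D|Q|$ points. It is therefore at least $|Q|/(2C_D)$ on at least $|Q|/2$ points. Each of these has at least $cp^{2r-1}$ representations with $2r$ terms and even color sum, so it lies in $A_W$. Hence $F_u(W)\ge c_Dr^D/2$, and $r$ is of order $1/\xi$.

**Upper bound in (c).** Let $V=2W\log\Lambda$, and use (9) with
$$
q=\max\big\{2\log V,\ (V^2\log^2V/\Lambda)^{1/(D+2)}\big\},\qquad 1-w=(\log V/q)^2 .
$$
Then $a\ge3/8$. By (4), $\epsilon=1-\mathbb Ew^T\le C\log V/q$. For $\nu_0=\sum_tg_tw^t\pi_B^{*t}$, Hoeffding's inequality gives
$$
\nu_0(B_{qb}^c)\le2D\max_te^{-(1-w)t-q^2/(2t)}\le2De^{-q\sqrt{2(1-w)}}\le2D/V.
$$
So (7) gives $F_u(V)\le Cq^D$.

**Lower bound in (c).** Let $V=\frac\delta5W\log\Lambda$ and $M=F_u(V)=o(\Lambda)$. Proposition 2 and (8) give
$$
caM^{-1/D}\le\nu(A_V^c)\le a\sqrt{M\Lambda}/V.
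$$
Thus $M\ge c(V^2/\Lambda)^{D/(D+2)}$. ∎

### A.2 Proof of Theorem 2

Put $q=\lfloor\gamma/\xi\rfloor+1$. The claimed limit is $(q+1)/2$.

**Step I: The filters.** Let $O$ be the set of odd integers in $[-b,b]$. For a small $\zeta>0$, put $w=\Lambda^{-\xi+3\zeta}$ and $w'=\Lambda^{-\zeta}$. Let $H$ be the set of frequencies at distance less than one from a multiple of $n/\lceil\Lambda\rceil$. Take
$$
\mu=w\pi_O+w'\pi_{\{\pm1\}}+
\begin{cases}
(1-w-w')\pi,&p\le n^{1/3},\\
w\pi+(1-2w-w')\pi_H,&p\ge n^{2/3}.
\end{cases}
$$
Label each step by the component from which it is drawn. Odd band frequencies are reached by one $O$-step. Even ones are reached by an $O$-step and a unit step. Hence $a\ge cww'$.

**Step II: The upper bound.** Let $J=\lceil2/\zeta\rceil$ and $V=2W\log\Lambda$. We split the walks in (5) into three types.

1. *Only $O$-steps and unit steps.* Such a walk ends in $O$ if $T=1$, and at an even integer otherwise. Having exactly $i$ steps of the first kind and $i'$ of the second has probability at most $(2w)^i(2w')^{i'}$. Apart from mass $C(w^{q+1}+w'^{J+1})$, these walks therefore end in $O$ or at an even integer of size at most $qb+J$. That is a set of $(q+1)b+O(1)$ frequencies.

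2. *A uniform step, or both an $O$-step and an $H$-step.* An interval of length $p$ contains $O(1)$ points of $H$, so $\pi_O*\pi_H\le C\pi$. These walks thus contribute at most $\epsilon\pi$. For narrow bands we can take $\epsilon=1$. For wide bands we can take $\epsilon=C\,\mathbb E\min(1,2wT)\le C\sqrt w$.

3. *All others.* These occur only for wide bands and consist of $H$-steps and unit steps. Those longer than $\Lambda^\zeta/w$ have mass at most $e^{-\Lambda^\zeta}$. The rest end within $\Lambda^\zeta/w$ of a multiple of $n/\lceil\Lambda\rceil$. There are at most $C\Lambda^{1+\zeta}/w=o(\Lambda^2)=o(p)$ such frequencies.

By (7),
$$
F_u(V)\le\frac{q+1}2+o(1)+CV\,\frac{w^{q+1}+w'^{J+1}+e^{-\Lambda^\zeta}}{ww'}+\frac{CV^2\epsilon^2}{\Lambda(ww')^2}.
$$
Since $q\xi>\gamma$, the third term tends to zero for small $\zeta$. The last term is $O(\Lambda^{-\zeta}\log^2\Lambda)$ in both cases.

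**Step III: Counting sums.** Pollard's theorem [P74], applied modulo a large prime, states that finite sets $X,Y\subset\mathbb Z$ and integers $1\le t\le\min(|X|,|Y|)$ satisfy
$$
\sum_j\min\big(t,(1_X*1_Y)(j)\big)\ge t(|X|+|Y|-t).
$$
Suppose $X,Y\subset[1,Cb]$ have at least $cb$ elements each, and take $t=\lceil\varepsilon b\rceil$ for small $\varepsilon$. Sums with fewer than $\varepsilon^2b$ representations contribute $O(\varepsilon bt)$ to the left side. So at least $|X|+|Y|-O(\varepsilon b)$ sums have $\varepsilon^2b$ or more representations. Induction gives:

(∗) If $Q_1,\dots,Q_r\subset[1,b]$ have at least $cb$ elements each, then for every $\varepsilon>0$ there is $\delta>0$ such that at least $\sum_i|Q_i|-\varepsilon b$ integers have $\delta p^{r-1}$ or more representations in $Q_1+\dots+Q_r$.

**Step IV: The lower bound.** The case $q=1$ follows from $F_u\ge1$. If $q\ge2$ and $p\le n^{1/3}$, then $\gamma>1/4$ and $p\le\Lambda^{1/2}\le W^2$. So in both cases Proposition 3 applies, with the stated $\xi$, to all $r\le q$.

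The set $A_W$ is symmetric and contains $B$. It suffices to find $(q-1)b/2-o(b)$ of its elements in $(b,qb]$.

If $q$ is even, add $q$ elements of the majority color in $(b/q,b]$. The color sum is even and the result exceeds $b$. By (∗), we obtain $q\cdot\frac12(1-1/q)b-o(b)$ elements, as required.

Now let $q\ge3$ be odd. Pass to a subsequence along which the number of elements of color $0$ in $(xb,b]$, divided by $b$, converges for every $x\in[0,1]$. Let $f$ be the least $x$ at which the limit is zero, and put $f_1=\max(f,1/(q-1))$. Apply (∗) to the following sums, omitting a group if its count is zero.

- Add $q-1$ elements of the majority color in $(b/(q-1),f_1b]$. This gives $((q-1)f_1-1)b/2-o(b)$ elements of $A_W$ in $(b,(q-1)f_1b]$.
- Add $q-1$ elements of color $1$ in $(f_1b,b]$, where this color has density $1-o(1)$. This gives $(q-1)(1-f_1)b-o(b)$ elements in $((q-1)f_1b,(q-1)b]$.
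- For $0<f'<f$, add one element of color $0$ in $(f'b,b]$ and $q-1$ elements of the majority color in $(b-f'b/(q-1),b]$. This gives at least $f'b/2-o(b)$ elements above $(q-1)b$.

The three ranges are disjoint. Letting $f'\uparrow f$, the total is at least
$$
\tfrac b2\big[q-2+(q-1)(1-f_1)+f\big]-o(b).
$$
Since $(q-1)(1-f_1)=\min\{(q-1)(1-f),\,q-2\}\ge1-f$, the bracket is at least $q-1$. ∎

### A.3 Proof of Theorem 3

Lift the steps symmetrically to $\mathbb Z^D$. Chebyshev's inequality and (4) give
$$
\nu(B_r^c)\le\mathbb E\min(1,CTb_0^2/r^2)\le Cb_0/r. \tag{11}
$$
If $b\le b_0\le2b$, then $a\ge c$ because $\nu\ge\mu/2$. Applying (7) with $\epsilon=0$, $A=B_r$ and $r=bV^{1/(D+1)}$ gives $F_u(V)\le CV^{D/(D+1)}$. This is the upper bound.

For the lower bound, let $V=\frac\delta5W\log\Lambda$ and $M=F_u(V)=o(\Lambda)$. Taking $r=b/2$ in (11) gives $\beta\le Cb_0/b^{D+1}$. Also $\beta\le\|\mu\|_\infty\le2L^2\nu(j)$ on $B_{b_0}$, so $|B_{b_0}|\le CMp$.

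Put $\varrho^D=Mp+|B_{b_0}|\le CMp$. Proposition 2, applied with the band $B_{b_0}$, gives $\nu(A_V^c)\ge cb_0/\varrho$. By (11), at least half of this amount lies in $B_{C\varrho}$. Then (8) yields
$$
\frac{cb_0}{\varrho}\le\frac{C\beta\varrho^D}V\le\frac{Cb_0\varrho^D}{Vb^{D+1}}.
$$
Hence $\varrho\ge cbV^{1/(D+1)}$ and $M\ge cV^{D/(D+1)}$. ∎

## B Proofs for arbitrary filters

Both propositions use the next lemma. It locates, inside one long walk, the short pieces that reach the band.

**Lemma 2 (Marked blocks).** *Let $2\le m\le t_0$ and $\beta>0$. Suppose $\sum_{t<m}g_t\mu^{*t}\ge\beta/2$ on a nonempty symmetric set $S\subset B$. Put $\phi=c_0\beta|S|t_0/\sqrt m$, where $c_0$ is a numerical constant. The walk can be coupled with random integers $\Theta\ge K\ge0$ such that:*

*(a) $\Theta$ is independent of the walk, and $\mathbb P(\Theta=t)\le2\sqrt{t_0}\,t^{-3/2}$ for $t\ge1$.*

*(b) $\mathbb P(K=r)=\phi^r/(1+\phi)^{r+1}$. Given $K=r$, the law of $X_\Theta$ is $\pi_S^{*r}*\kappa^{*(r+1)}$, for a fixed symmetric probability measure $\kappa$. The step following time $\Theta$ is independent of $(K,X_\Theta)$.*

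*(c) $\mathbb P(\Theta<m\mid K=1)\le C(1+\phi)m/t_0$.*

Let $\Theta^+$ be the least even integer that is at least $\Theta$, and let $\chi_r$ be the law of $X_{\Theta^+}$ given $K=r$. Write $\delta_0$ for the point mass at zero. Parts (a) and (b), together with (4), imply the pointwise bounds
$$
\sum_{r\ge1}\mathbb P(K=r)\chi_r\le C\sqrt{t_0}\,\nu,\qquad \chi_r\le\pi_S^{*r}*\kappa^{*(r+1)}*(\delta_0+\mu). \tag{12}
$$

**Lemma 3 (Spreading).** *If $S\subset B$ is symmetric and $|S|\ge p/2$, then for $r\ge2$,*
$$
\|\pi_S^{*r}\|_\infty\le C_D\big(p^{-1}r^{-D/2}+n^{-1}\big).
$$

### B.1 Proof of Proposition 2

Assume $a>0$. By (4), we can choose $m=\lceil C_1/a^2\rceil\ge2$ with $\mathbb P(T\ge m)\le a/4$. Walks of length at least $m$ then give mass more than $\beta/2$ to at most $p/2$ frequencies. So Lemma 2 applies with some $S$ of size at least $p/2$.

Let $r_0=\lceil C_2M^{2/D}\rceil$. If $C_2$ is large and $M/\Lambda$ is small, Lemma 3 and (12) give $\chi_r(A)\le1/2$ for all $r\ge r_0$. Next choose $t_0=C_3r_0m$, with $C_3$ so large that $\phi\ge2r_0$. Then $\mathbb P(K\ge r_0)\ge1/2$. Evaluating (12) on $A^c$ gives
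$$
\tfrac14\le C\sqrt{t_0}\,\nu(A^c)\le CM^{1/D}a^{-1}\nu(A^c). \qquad ∎
$$

### B.2 Proof of Proposition 3

Choose $\zeta>0$ such that $(r-1)(\xi+\zeta)<\gamma$ for all integers $r<1+\gamma/\xi$. Put
$$
\alpha=\Lambda^{-\xi-\zeta},\qquad m=\lceil(\alpha/a)^2\rceil,\qquad \lambda=\sum_{t\ge m}t^{-3/2}\mu^{*t},
$$
and let $S=\{j\in B:\lambda(j)<\beta/2\}$. Steps I–III show that $|S|=o(p)$. Step IV constructs the coloring.

**Step I: Parameters.** Suppose $|S|\ge cp$ along a subsequence. By (4), walks shorter than $m$ give mass at least $\beta/2$ to each point of $S$. In particular $m\ge2$, so $a\sqrt m\asymp\alpha$. Apply Lemma 2 with
$$
t_0=m\Delta,\qquad\Delta=\Lambda^{2\xi-(1-2\gamma)+\zeta}\ge\Lambda^\zeta.
$$
Write $A=A_W$ and $\epsilon=\nu(A^c)$. By (8), $|A|\le Cp$ and $\epsilon\le Ca\sqrt\Lambda/W$. For either value of $\xi$, substitution gives
$$
\phi\asymp\alpha\Delta\le1,\qquad \frac{\sqrt{t_0}}\phi\asymp\frac1{a\sqrt\Delta},\qquad \sqrt{t_0}\,\epsilon\le C\Lambda^{-\zeta/2},\qquad \frac{\min(p,\Lambda)}{W^2\Delta}\le\Lambda^{-\zeta}. \tag{13}
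$$
In particular $\mathbb P(K=1)\ge c\phi$.

**Step II: The measure $\chi_1$ concentrates on $A$.** The measure $\nu^-=\sum_{t\text{ even}}g_t\mu^{*(t-1)}$ satisfies $\nu^-*\mu\le\nu$. Averaging over the last step, some translate $A'$ of $A$ has $\nu^-(A'^c)\le\epsilon$. For $\tilde A=A\cup A'$, it follows from (4) that
$$
\sum_{t\ge1}t^{-3/2}\mu^{*t}(\tilde A^c)\le C\epsilon .
$$
By Lemma 2(b) with $r=0$, the measure $\kappa$ is at most $1+\phi$ times the law of $X_\Theta$. A sum of two independent copies of $\Theta$ obeys the bound in Lemma 2(a) up to a constant. Therefore
$$
\kappa':=\kappa^{*2}*(\delta_0+\mu)\le C\delta_0+C\sqrt{t_0}\sum_{t\ge1}t^{-3/2}\mu^{*t}.
$$
Since $0\in A$, we get $\kappa'(\tilde A^c)\le C\sqrt{t_0}\,\epsilon=o(1)$.

By (12), $\chi_1\le\pi_S*\kappa'$. So $\chi_1$ has mass $1-o(1)$ on $E=S+\tilde A$, a set of size at most $Cp\min(p,\Lambda)$. Now (12), (8) and (13) give
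$$
\chi_1(E\setminus A)\le\frac{C\sqrt{t_0}}\phi\,\nu(E\setminus A)\le\frac{C\sqrt{\min(p,\Lambda)}}{W\sqrt\Delta}=o(1).
$$
Hence $\chi_1(A)\to1$.

**Step III: Long walks return to $S$.** By Cauchy–Schwarz, $\|\chi_1\|_2^2\ge c/p$. Also $\|\chi_1\|_2\le\|\pi_S*\kappa'\|_2\le2\|\pi_S*\kappa\|_2$. Since $\kappa$ is symmetric,
$$
\mathbb P(X_\Theta\in S\mid K=1)=(\pi_S*\kappa^{*2})(S)=|S|\,\|\pi_S*\kappa\|_2^2\ge c.
$$
With Lemma 2(c), this gives $\mathbb P(X_\Theta\in S,\ \Theta\ge m)\ge c\phi$. By Lemma 2(a) and the definition of $S$, the same probability is at most
$$
2\sqrt{t_0}\,\lambda(S)\le\sqrt{t_0}\,a\le C\phi/\sqrt\Delta.
$$
This contradicts $\Delta\to\infty$. Hence $|S|=o(p)$.

**Step IV: Concatenation.** Split $\lambda=\lambda_0+\lambda_1$ according to the parity of $t$. Give each $j\in B\setminus S$ a color $e$ for which $\lambda_e(j)\ge\beta/4$. We have
$$
\sum_{i+i'=t,\ i,i'\ge m}(ii')^{-3/2}\le Cm^{-1/2}t^{-3/2},
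$$
so $\lambda_e*\lambda_{e'}\le Cm^{-1/2}\lambda_{e+e'}$, with indices modulo two. Also $\lambda_0\le C\nu$ by (4). Thus
$$
\nu\ge cm^{(r-1)/2}\lambda_{e_1}*\dots*\lambda_{e_r}
$$
whenever $e_1+\dots+e_r$ is even. Sum over these color patterns. If $j$ has $\delta p^{r-1}$ representations with even color sum, then
$$
\nu(j)\ge c\delta\beta(a\sqrt m)^{r-1}\ge c\delta\beta\alpha^{r-1}.
$$
By the choice of $\zeta$, this exceeds $\beta/W$ for large $\Lambda$. ∎

## C Proofs of the auxiliary lemmas

### C.1 Proof of Lemma 1

Put $h=\eta n/2$. Since $\|U\|^2=n\|\mu\|_\infty\ge n\|\nu\|_\infty$, we have $h\nu\le1/2$. By (2) and (5), the normalized worst-case error at iteration $t$ is
$$
\frac\Lambda{\varsigma^2}(1-h\beta)^{2t}+\frac1p\sum_j\big(1-(1-h\nu(j))^t\big)^2. \tag{14}
$$
For (a), take $\tau=\lceil\log\Lambda/(h\beta)\rceil$ and use $1-(1-x)^t\le\min(1,tx)$.

For (b), suppose (14) is at most $2\Lambda^{1-\delta}$ at $t=\tau$. Since $1-h\beta\ge e^{-2h\beta}$, we get $h\beta\tau\ge\ell:=\frac\delta5\log\Lambda$ for large $\Lambda$. At $t=W\tau$, the $j$-th summand is then at least $(1-e^{-\ell x})^2$, where $x=W\nu(j)/\beta$. The two claims follow from
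$$
1-e^{-\ell x}\ge(1-e^{-1})\min(1,\ell x),\qquad 1-e^{-\ell x}\ge(1-e^{-\ell})\min(1,x). \qquad ∎
$$

### C.2 Proof of Lemma 2

Write $1-\sqrt{1-x}=\sum_{t\ge1}s_tx^t$ and $\bar s_t=\sum_{i>t}s_i$. Then $s_t\asymp t^{-3/2}$ and $(1-x)^{-1/2}=\sum_{t\ge0}\bar s_tx^t$. Let $z_1=1-1/m$ and $z_0=1-1/t_0\ge z_1$, and define
$$
f(x)=1-\frac{1-z_0x}{\sqrt{1-z_1x}}=\sum_{t\ge1}f_tx^t .
$$
The coefficients satisfy $f_t=z_0z_1^{t-1}\bar s_{t-1}-z_1^t\bar s_t\ge z_1^ts_t$. Their sum is $1-d$, where $d=\sqrt m/t_0$.

Cut the walk into consecutive blocks by independent trials. Each trial stops the process with probability $d$, or takes a block of length $t$ with probability $f_t$. Let $\Theta$ be the total length. Its generating function is $d/(1-f(x))=d\sqrt{1-z_1x}/(1-z_0x)$. Hence $\mathbb E\Theta\le t_0$, and
$$
\mathbb P(\Theta=t)=dz_0^t\Big(1-\sum_{i\le t}s_i(z_1/z_0)^i\Big).
$$
This is nonincreasing in $t$, so it is at most $\min(1/t,2t_0/t^2)$. Part (a) follows. It is also at most
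$$
d\Big(1-\sum_{i\le t}s_iz_1^i\Big)\le d(m^{-1/2}+\bar s_t),
$$
which gives $\mathbb P(\Theta<m)\le Cm/t_0$.

For $t<m$ we have $z_1^t\ge1/4$, so $f_t\ge2c_0g_t$ for a numerical constant $c_0$. Thus $\Pi:=\sum_tf_t\mu^{*t}\ge c_0\beta$ on $S$. Mark a block with displacement $j\in S$ with probability $c_0\beta/\Pi(j)$. Each trial then produces a marked block with probability $c_0\beta|S|=\phi d$, and the displacement of a marked block is uniform on $S$.

Let $K$ be the number of marked blocks. It has the stated geometric law. Given $K$, the $K+1$ possibly empty runs of unmarked blocks are i.i.d. and independent of the marked blocks, and their law does not depend on $K$. Let $\kappa$ be the law of the displacement of one run. It is symmetric because $\mu$ and $S$ are. The construction does not inspect steps after $\Theta$, so (b) follows.

Finally, $\Theta$ is at least the length of the first run, which has the law of $\Theta$ given $K=0$. Therefore $\mathbb P(\Theta<m\mid K=1)\le(1+\phi)\mathbb P(\Theta<m)$, which proves (c). ∎

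### C.3 Proof of Lemma 3

Let $Y,Y'$ be independent and uniform on $S$. The characteristic function $\psi(s)=\mathbb Ee^{2\pi i\langle Y,s\rangle/N}$ is real. The function
$$
d(s)=\sqrt{1-\psi(s)^2}=\Big(\tfrac12\mathbb E\big|1-e^{2\pi i\langle Y-Y',s\rangle/N}\big|^2\Big)^{1/2}
$$
is even and subadditive.

For $s\ne0$, choose a coordinate with $|s_i|=|s|$. On each line of $B$ in that direction, the condition $|\langle j,s\rangle|\le b|s|/20$ holds for at most $\lfloor b/10\rfloor+1\le(2b+1)/3$ points. It therefore fails on at least a third of $S$, and $\mathbb E\langle Y,s\rangle^2\asymp b^2|s|^2$. Put $\ell=N/(4Db)$, so that $\ell^D\asymp\Lambda$. Since $1-\cos x\asymp x^2$ on $[-\pi,\pi]$,
$$
d(s)\asymp|s|/\ell\qquad\text{for }|s|\le\ell. \tag{15}
$$

Let $E_x=\{s:d(s)\le x\}$. Parseval's identity gives $\sum_s\psi(s)^2\le2\Lambda$, so $|E_{3/4}|\le5\Lambda$. For $x\le1/2$, take a maximal $\ell$-separated subset of $E_x$. By (15) and subadditivity, the boxes of radius $c\ell$ around its points are disjoint and lie in $E_{3/4}$. So it has $O(1)$ points. Every point of $E_x$ is within $\ell$ of one of them, and hence within $Cx\ell$ by (15). Thus $|E_x|\le C(x^D\Lambda+1)$. Fourier inversion now gives
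$$
n\|\pi_S^{*r}\|_\infty\le\sum_{s\in E_{1/2}}e^{-rd(s)^2/2}+2\Lambda(3/4)^{r/2-1}\le C(\Lambda r^{-D/2}+1). \qquad ∎
$$

## D Proof of Proposition 1

Let $r_t=y-G(C_t)$, and let $D_{l,t}$ be the diagonal activation matrix of channel $l$. One step changes the pre-activations of that channel by $\eta v_lUU^TD_{l,t}r_t$, which has norm at most $\|r_t\|_2/\sqrt k$. Consequently
$$
r_{t+1}=(I-\eta H_t)r_t,\qquad H_t=\frac1k\sum_l\bar D_{l,t}UU^TD_{l,t},
$$
where the diagonal matrix $\bar D_{l,t}$ holds the difference quotients of the ReLU along the step. Its entries lie in $[0,1]$.

Put $\delta=\varepsilon/(10n\tau Y)$. Call a channel unstable at a pixel if its initial pre-activation there has size at most $\omega\delta$. This has probability at most $\delta$. By Hoeffding's inequality, except with probability $3n^2e^{-2k\delta^2}$:

- each pixel has at most $2\delta k$ unstable channels;
- for each pair of pixels, the fraction of channels initially active at both is within $\delta$ of its mean.

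The exceptional probability is at most $\varepsilon/2$, because $k\delta^2\ge\omega^{-2}\ge16n/\varepsilon^3$. Since $\sum_lv_l=0$, we have $\mathbb E\|G(C_0)\|_2^2\le n\omega^2$. So $\|G(C_0)\|_2\le\varepsilon/2$, except with probability $\varepsilon/4$.

Assume these events. As long as the residuals have norm at most $Y$, the pre-activations move by at most $\tau Y/\sqrt k\le\omega\delta$, so stable entries keep their sign. The entries of $UU^T$ are at most one in size. Hence those of $H_t-\Sigma$ are at most $5\delta$, and $\|H_t-\Sigma\|\le5n\delta$. Using $\eta\le1$ and $\|I-\eta\Sigma\|\le1$, induction on $t\le\tau$ gives
$$
\|G(C_t)-\hat x_t\|_2\le\varepsilon/2+5n\delta Yt\le\varepsilon .
$$
This bound also keeps $\|r_t\|_2\le Y$, which closes the induction.

Finally, $\|\eta H_t\|\le1$ always holds, so $\|r_t\|_2\le2^t(\|y\|_2+\|G(C_0)\|_2)$. The square of this bound is uniformly integrable as $\omega\to0$. Convergence in probability therefore implies convergence in mean square. ∎
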